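# Triangular Zigzag (TZ) Method for High Dimensional Quadratic Programs: Three Products for Two Passes, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dense matrix of a quadratic program does not fit in main memory, it must be cut into chunks and read many times. Block Kaczmarz and block coordinate descent cut it into blocks of rows. This paper asks which cut is best. Call the reading of $n(n-1)/2$ entries a pass, so that the conjugate gradient gets one matrix–vector product per pass. We first show that strips of the lower triangle, read alternately backward and forward, give three successive products for two passes. This holds for every symmetric matrix and costs no extra arithmetic. We then prove that the ratio $3/2$ is optimal, and that blocks of rows cannot exceed the ratio $1$. These lower bounds allow arbitrary computation within nearly linear memory. For fixed reading orders they give the optimal convergence rate at every condition number. For adaptive orders they give it as the condition number tends to one.

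## 1. Introduction

Thoppe, Borkar and Garg (2014) study unconstrained quadratic programs (UQPs) in a finite main memory (FMM) setup. The matrix is stored once, in chunks, and only a small part of it can be held at a time. Their requirements for a high dimensional compliant (HDC) method permit chunks of any shape. However, all the methods they identify as HDC, including their greedy block coordinate descent (GBCD), use blocks of whole rows.

This raises a question. *How should the matrix be cut, and in what order should it be read, to gain the most accuracy per entry loaded?* For a dense matrix one might expect the answer not to matter, since each coordinate of a product depends on the whole preceding vector. We show that it matters by a factor of exactly $3/2$.

### 1.1. Preliminaries

We minimize $\frac12x^\top Px-x^\top q$ over $\mathbb R^n$, where $P$ is symmetric positive definite. The solution is $x_{\rm opt}=P^{-1}q$. Given a bound $\kappa>1$ on the condition number, put
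$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
and scale $P$ so that its spectrum lies in $[(1-\rho)^2,(1+\rho)^2]$.

We write $\|\cdot\|$ for the Euclidean and spectral norms. The error of an estimate $x$ is $\mathcal E=\|x-x_{\rm opt}\|/\|x_{\rm opt}\|$. In the $P$-norm, our upper bounds are unchanged and our lower bounds lose at most a factor $\sqrt\kappa$.

A *position* is an unordered pair of distinct indices in $[n]$. There are $N=\binom n2$ positions, and a *pass* is the loading of $N$ entries. A sweep through all the whole rows therefore costs two passes. All limits are taken as $n\to\infty$, with $\kappa$ and the number of passes fixed.

### 1.2. A Model for the FMM Setup

**Definition 1.** A *method* with memory $M\ge n$ and $t$ passes has two phases.

1. **Preprocessing.** An arbitrary function of $P$ returns $M$ bits of *advice*. The advice determines $m$ *chunks*. These are nonempty, possibly overlapping sets of at most $M$ positions each.
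2. **Main procedure.** The method keeps a state of $M$ bits. It repeatedly selects a chunk, and replaces its state by an arbitrary function of that state and the entries of $P$ in the chunk. The sizes of the loaded chunks add up to at most $tN$. The output is a function of the final state.

The main procedure has free access to the advice, to $q$ and to the diagonal of $P$. Both phases may use a random seed. All functions are measurable.

We distinguish three classes.

- In a **fixed order method**, the chunks and the sequence of loads depend only on $n$.
- In an **adaptive method**, each load may depend on everything the method knows. Here we require $m=o(n)$. We also require each chunk to be a union of *records*, which are at most $n$ sets of positions depending only on $n$.
- A **row method** is a method of either kind in which each chunk consists of all the positions in some set of rows.

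Every prescribed layout with $o(n)$ chunks is available to an adaptive method. So is every partition of the rows into $o(n)$ blocks, however it is computed from $P$. In particular, GBCD in finite precision with growing block size is an adaptive row method.

### 1.3. Contributions and Outline

Section 2 reviews earlier work. Section 3 gives the triangular zigzag (TZ) method. Section 4 shows that no reading order can serve more products than TZ does. Section 5 shows that arbitrary computation cannot make up for what the order fails to serve. Section 6 deduces the lower bounds, and Section 7 lists what remains open. Table 1 summarizes the results.

**Table 1.** Best possible error after an integer number $t$ of passes. The lower bounds assume $M=o(n^{1+1/k})$. The constant $c_t>0$ depends only on $t$.

| Chunks | Exponent $k$ | Achieved | Lower bound, fixed order | Lower bound, adaptive |
|---|---|---|---|---|
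| Blocks of rows | $2\lfloor t/2\rfloor+1$ | $2\rho^k$ | $(1-\rho^2)^{3/2}\rho^k$ | $c_t(1-\rho^2)^{1/2}\rho^k$ |
| Any shape | $\lfloor 3t/2\rfloor+1$ | $2\rho^k$, by TZ | $(1-\rho^2)^{3/2}\rho^k$ | $c_t(1-\rho^2)^{1/2}\rho^k$ |

## 2. Survey of Existing Results and Research Gaps

### 2.1. Ways to Reuse a Loaded Entry

The usual symmetric product uses each entry twice and so gives one product per pass. Blocks of rows reach the same ratio through the fused kernel for $A^\top Ax$ (Vuduc et al. 2003).

Eisenstat (1981) saves a product by combining forward and backward triangular sweeps. The closest algorithm to ours that we know is that of Zhang et al. (2023). They alternate between the two triangles of a general matrix to compute its powers, and obtain about one product per triangle read. On a symmetric matrix this is again one product per pass. TZ combines this alternation with symmetry.

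Larger savings are known for sparse matrices with good separators (Leiserson, Rao and Toledo 1997, Demmel et al. 2008). Those techniques do not apply to dense matrices.

### 2.2. Lower Bounds

Bounds in the style of Hong and Kung (1981) concern reorderings of a given list of operations. Beaumont et al. (2022) obtain sharp constants of this kind for symmetric kernels such as Cholesky factorization.

Oracle bounds show that $\Omega(\sqrt\kappa\log(1/\epsilon))$ products are needed, even with randomization (Dereziński, Epperly and Meyer 2026, Shamir 2026). They do not say how much data a product must cost.

Sharan, Sidford and Valiant (2019) prove memory–sample tradeoffs for a stream of fresh equations. They also raise the problem of lower bounds for stored equations that may be read again.

### 2.3. Research Gaps

These results do not compare chunk shapes, and none of them exceeds one product per pass on a dense symmetric matrix.

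Our lower bounds borrow two ideas. The passage from a space bounded computation to a multiparty protocol follows Babai, Nisan and Szegedy (1992). The removal of messages by taking independent copies follows Nisan and Wigderson (1993) and Viola and Wigderson (2009). We adapt that argument from discrete pointers to products of Gaussian matrices. The constant $3/2$ comes from a new counting argument, Lemma 2.

## 3. Triangular Zigzag (TZ) Method

Call $(P_{vu})_{u<v}$ *half row* $v$. Let each chunk consist of $d$ consecutive half rows. Consider a recurrence
$$z^{j+1}=a_jPz^j+b_jz^j+c_jz^{j-1}+h_jq \tag{1}$$
with known scalars. To *finish* $z^{j+1}_v$ means to evaluate coordinate $v$ of (1), using $s^j_v+P_{vv}z^j_v$ in place of $(Pz^j)_v$. Here $s^j$ is an accumulator.

> **Algorithm 1. One cycle of the TZ method**
>
> **Input:** $z^{-1},z^0$. Set $s^0=s^1=s^2=0$.
>
> **Backward pass.** For $v=n,\dots,1$, with half row $v$ in memory:
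> 1. Add $\sum_{u<v}P_{vu}z^0_u$ to $s^0_v$, and finish $z^1_v$.
> 2. For each $u<v$, add $P_{vu}z^0_v$ to $s^0_u$ and $P_{vu}z^1_v$ to $s^1_u$.
>
> **Forward pass.** For $v=1,\dots,n$, with half row $v$ in memory:
>
> 3. Add $\sum_{u<v}P_{vu}z^1_u$ to $s^1_v$, and finish $z^2_v$.
> 4. Add $\sum_{u<v}P_{vu}z^2_u$ to $s^2_v$. For each $u<v$, add $P_{vu}z^2_v$ to $s^2_u$.
>
> **End.** Finish every coordinate of $z^3$.

**Lemma 1.** *Algorithm 1 computes three steps of (1) in two passes. It performs exactly the multiplications of three ordinary steps.*

*Proof.* When the backward pass reaches $v$, step 2 has already put into $s^0_v$ the terms with index above $v$. Step 1 adds those below $v$, so $z^1_v$ is correct.

After that pass, $s^1_v=\sum_{u>v}P_{vu}z^1_u$. Step 3 completes this sum, so $z^2_v$ is correct.

Step 4 uses only the finished coordinates $z^2_u$ with $u\le v$. Over the forward pass it supplies each off-diagonal term of $Pz^2$ once. So $z^3$ is correct, and no term is computed twice. ∎

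Chebyshev iteration has the form (1). Started at the origin, its first iterate needs no product, and its $k$-th iterate has error at most $2\rho^k$ (Golub and Varga 1961). An odd final pass can be spent on one ordinary product. This proves the following theorem.

**Theorem 1.** *For every $P$ with spectrum in $[(1-\rho)^2,(1+\rho)^2]$, every $q\neq0$ and every integer $t\ge1$, the TZ method attains*
$$\mathcal E\le 2\rho^{\lfloor 3t/2\rfloor+1}$$
*in $t$ passes.*

The method holds one chunk and a constant number of vectors. It spends $O(nd)$ time per load and never rearranges the stored data. Rounding the vectors to $O(\log n)$ bits per coordinate changes $\mathcal E$ by $o(1)$. With $d=\lceil\log n\rceil$, it thus fits Definition 1 with $M=O(n\log n)$.

If spectral bounds are unknown, Algorithm 1 can instead supply the three products used by the three-step conjugate gradient of Chronopoulos and Gear (1989).

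With whole rows, one can finish $z^1_v$ from row $v$ and immediately add its contribution to $Pz^1$. This gives two steps per sweep, and hence the first upper bound in Table 1.

## 4. Can a Reading Order Serve More Products?

**Definition 2.** A *$(t,\eta)$-schedule* is a list $S_1,\dots,S_r$ of sets of positions with $\sum_s|S_s|\le tN$ and $|S_s|\le\eta N$ for all $s$.

A *walk* of length $k$ is a sequence $v_0,\dots,v_k$ of indices with $v_{j-1}\ne v_j$. It is *served* if there are $s_1\le\dots\le s_k$ with $\{v_{j-1},v_j\}\in S_{s_j}$ for every $j$. Otherwise it is *blocked*.

Fix $\gamma\in(0,1)$. In the next two lemmas, $\eta$ is sufficiently small and $n$ is sufficiently large in terms of $t,k,\gamma$.

**Lemma 2.** *If*
$$k(1-\gamma)^2>3t/2, \tag{2}$$
*then every $(t,\eta)$-schedule blocks at least $(\gamma n)^{k+1}$ walks of length $k$.*

*Proof.* Let $g=\lceil\gamma n\rceil$, and set $T_0(v)=1$ for all $v$. Define recursively:

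- $T_j(u,v)$ is the least $s\ge T_{j-1}(u)$ with $\{u,v\}\in S_s$, or $\infty$ if there is none;
- $T_j(v)$ is the $g$-th largest of the values $T_j(u,v)$, $u\ne v$;
- $\tau_j$ is the $(g+1)$-th largest of the values $T_j(v)$, $v\in[n]$.

Put $\tau_{-1}=\tau_0=1$. For each $v$, at least $g$ indices $u\neq v$ have $T_j(u)\ge\tau_j$. Hence $T_{j+1}(v)\ge\tau_j$ for all $v$, and $\tau_j$ is nondecreasing in $j$.

Suppose that $\tau_k=\infty$. Choose $v_k$ with $T_k(v_k)=\infty$. Then, for $j=k,\dots,1$, choose $v_{j-1}$ with $T_j(v_{j-1},v_j)\ge T_j(v_j)$. There are at least $g$ options each time. By induction on $j$, a sequence serving such a walk has $s_j\ge T_j(v_j)$, which is impossible for $j=k$. This gives $g^{k+1}$ blocked walks, as required.

It remains to exclude $\tau_k<\infty$. Call $(j,u,v)$ a *demand* if $1\le j\le k$ and $T_j(u,v)\le T_j(v)\le\tau_j$. There are at least $k(n-g)^2$ demands. Charge each one to the pair $(\{u,v\},s)$ with $s=T_j(u,v)$. Then $\{u,v\}\in S_s$, so at most $tN$ pairs are charged. Moreover,
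$$\tau_{j-2}\le T_{j-1}(u)\le s\le T_j(v)\le\tau_j. \tag{3}$$

At most $(k+1)\eta N$ of the pairs have $s\in\{\tau_0,\dots,\tau_k\}$. Each of these receives at most $2k$ charges.

For any other charged pair there is a unique $i$ with $\tau_{i-1}<s<\tau_i$. By (3), only demands with $j\in\{i,i+1\}$ can be charged to it. Counting both directions, there are four such triples. If all four are charged to it, then (3) forces
$$T_i(u)=T_i(v)=s.$$

Let $n_s$ be the number of indices $v$ with $T_i(v)=s$. Then $\sum_s n_s\le kn$. The number of pairs with four charges is therefore at most
$$\sum_s\min\{\eta N,\ n_s^2/2\}\le\sum_s\tfrac12\sqrt\eta\,n\,n_s\le\tfrac12k\sqrt\eta\,n^2 .$$

Every remaining pair has at most three charges. Hence
$$k(n-g)^2\le\Big(\tfrac32t+\tfrac12k\sqrt\eta+k(k+1)\eta\Big)n^2 .$$
For small $\eta$ and large $n$ this contradicts (2). ∎

**Lemma 3.** *Suppose that each $S_s$ consists of all the positions in a set $R_s$ of rows. If*
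$$k\text{ is odd and }(k+1)(1-\gamma)>t, \tag{4}$$
*then the schedule blocks at least $(\gamma n-1)^{k+1}$ walks of length $k$.*

*Proof.* From $|S_s|\ge|R_s|(n-1)/2$ we get $|R_s|\le\eta n$. From $|S_s|\ge|R_s|(n-|R_s|)$ we then get $\sum_s|R_s|\le tn/(2-2\eta)$.

Let $J=(k+1)/2$ and $\tau_0=1$. Let $\tau_i$ be the least $s\ge\tau_{i-1}$ for which $R_{\tau_{i-1}}\cup\dots\cup R_s$ misses fewer than $\gamma n$ rows, or $\infty$ if there is none. Let $A_i$ be the set of rows lying in no $R_s$ with $\tau_{i-1}\le s<\tau_i$. Then $|A_i|\ge\gamma n$.

If $\tau_J$ were finite, each of these $J$ disjoint ranges of $s$ would account for at least $(1-\gamma-\eta)n$ rows. For small $\eta$ this contradicts (4). So $\tau_J=\infty$.

Take any walk with $v_{2i-2},v_{2i-1}\in A_i$ for $i=1,\dots,J$. By induction, a serving sequence would have $s_{2i-1}\ge\tau_i$. So all these walks are blocked. ∎

Lemma 2 already settles the case of reorderings.

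**Corollary 1.** *Suppose that the multiplications of $k$ successive products are performed in any valid order, with $o(n^2)$ matrix entries resident at a time. Then at least $2k/3-o(1)$ passes are made.*

*Proof.* Suppose that at most $t$ passes are made, for a fixed $t<2k/3$. Cut the loads into $r$ equal segments, with $r$ a large constant. Let $S_s$ hold the positions resident at some time during segment $s$. This is a $(t+o(1),2t/r)$-schedule. Each walk is a chain of dependent multiplications, so it is served. This contradicts Lemma 2 for small $\gamma$. ∎

## 5. Can Other Computations Help?

A method need not multiply entries along walks at all. We now show that it nevertheless cannot predict the contribution of the blocked walks.

Call a vector, or a symmetric matrix with zero diagonal, *normal* if its free entries are independent centered Gaussians with variances at most $1/n$. Zero variances are allowed. A normal matrix $G$ satisfies $\operatorname{Var}(\operatorname{Tr}A^\top G)\le2\|A\|_F^2/n$ for every $A$.

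**Fact 1.** *Let $Y$ be a centered Gaussian $n\times L$ matrix with $L\le n$. Suppose that $\operatorname{Var}(\operatorname{Tr}A^\top Y)\le2\beta^2\|A\|_F^2/n$ for all $A$. Then, for $u>0$,*
$$\Pr[\|Y\|>2u\beta]\le81^ne^{-nu^2/4}.$$
*Moreover, the Frobenius distance from $Y$ to $\{Y':\|Y'\|\le10\beta\}$ exceeds $u\beta$ with probability at most $e^{-nu^2/4}$.*

The first bound is a union bound over two $1/4$-nets, each of size at most $9^n$. With $u=5$, it shows that the stated ball has probability at least $1/2$. The second bound then follows from Gaussian isoperimetry.

### 5.1. Relays

Let $q$ be a normal vector and $G_1,\dots,G_k$ normal matrices. Let $\xi$ be any further random variable, and suppose that all of these are independent.

In a *relay*, players $1,\dots,k$ act in turn. Player $j$ sees $q$, $\xi$, every matrix except $G_j$, and the message of player $j-1$. Messages have $O(M)$ bits, and player 1 starts from a fixed message. Player $k$ outputs a vector $x$ with $\|x\|\le1$.

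Fix $C,\delta>0$. The relay *succeeds* if
$$\max_j\|G_j\|\le C\qquad\text{and}\qquad|x^\top G_k\cdots G_1q|\ge\delta .$$

**Lemma 4.** *Let $M=o(n^{1+1/k})$ and $\ell=\lfloor n^{1/k}\rfloor$. Run a relay on $\ell$ independent copies of $q$, with the same matrices and the same $\xi$. The probability that all $\ell$ runs succeed is $e^{-\Omega(n\ell)}$.*

*Proof.* Suppose instead that it is $e^{-o(n\ell)}$ along a subsequence. Put $\epsilon_j=\epsilon(C+1)^j$, where $\epsilon>0$ is chosen so that $C\epsilon_{k-1}\le\delta/2$.

At stage $j$, for $0\le j\le k-1$, we have $\ell$ independent copies of each of $q,G_1,\dots,G_j$, and one copy of everything else. Choosing one copy of each gives $L_j=\ell^{j+1}\le n$ inputs. Let $V_j$ be the $n\times L_j$ matrix whose columns are the vectors $G_j\cdots G_1q$ of these inputs.

We claim that one can assign a *fixed* message to each input so that the following event $A_j$ has probability $e^{-o(nL_j)}$:

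1. on every input, players $j+1,\dots,k$ succeed when started from the assigned message;
2. $V_j$ is within Frobenius distance $\epsilon_j\sqrt{L_j}$ of the ball $\{V:\|V\|\le10^{j+1}\}$.

Let $V_j'$ denote the point of that ball nearest to $V_j$.

For $j=0$, Fact 1 shows that condition 2 fails with probability $e^{-\Omega(n\ell)}$. The claim then follows from our assumption.

Assume the claim for $j-1$, and take $\ell$ copies $G_j^1,\dots,G_j^\ell$. Condition on all the other variables and apply Jensen's inequality. It follows that $A_{j-1}$ holds for all the copies simultaneously with probability at least
$$\Pr[A_{j-1}]^\ell=e^{-o(nL_j)}.$$

The $L_{j-1}$ messages of player $j$ do not depend on $G_j$, so they are common to all the copies. Fix their most likely value on this event. This costs a factor $2^{-O(ML_{j-1})}$, which is $e^{-o(nL_j)}$ because $M=o(n\ell)$. Assigning these messages gives condition 1.

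For condition 2, apply Fact 1, given $V_{j-1}$, to
$$Y=[G_j^1V'_{j-1},\dots,G_j^\ell V'_{j-1}],\qquad\beta=10^j .$$
Except with probability $e^{-\Omega(nL_j)}$, the matrix $Y$ is within $\epsilon\sqrt{L_j}$ of the required ball. On our event,
$$\|V_j-Y\|_F\le C\sqrt\ell\,\epsilon_{j-1}\sqrt{L_{j-1}}=C\epsilon_{j-1}\sqrt{L_j}.$$
Since $\epsilon+C\epsilon_{j-1}\le\epsilon_j$, the claim holds for $j$.

Now take $j=k-1$ and $L=L_{k-1}$. The outputs $x_1,\dots,x_L$ and the columns $v'_1,\dots,v'_L$ of $V'_{k-1}$ are independent of $G_k$. On $A_{k-1}$, the Cauchy–Schwarz inequality gives
$$\sum_i|x_i^\top G_kv_i'|\ge\delta L-C\epsilon_{k-1}L\ge\delta L/2 .$$

For each choice of signs, $\sum_i\pm x_i^\top G_kv'_i$ is conditionally a centered Gaussian. Its variance is at most
$$\frac2n\Big\|\sum_i\pm x_iv_i'^\top\Big\|_F^2\le\frac2n\,100^kL .$$
Hence $\Pr[A_{k-1}]\le2^L\exp\big(-\delta^2nL/(16\cdot100^k)\big)$. This contradicts the claim. ∎

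### 5.2. From Methods to Relays

For the rest of Section 5 and in Section 6, consider a fixed order or adaptive method with $t$ passes and $M=o(n^{1+1/k})$. Assume (2), or else assume (4) and that the method is a row method. Our estimates hold for every sequence of deterministic methods, so we may fix the seed.

Fix a large integer $r$. A load belongs to *segment* $s$ if the volume loaded before it lies in $[(s-1)tN/r,\ stN/r)$. Let $S_s$ be the union of the chunks loaded in segment $s$. For large $n$, these sets form a $(t,2t/r)$-schedule.

The *pattern* of a run records which chunk numbers occur in each segment. There is one pattern for a fixed order method, and there are at most $2^{rm}=e^{o(n)}$ for an adaptive one. The advice and the pattern together determine the schedule. Because chunks are unions of records, at most $2^{rn}$ schedules can occur.

Give the position $\{u,v\}$ the *label*
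$$\big(u+v\bmod r,\ \{s:\{u,v\}\in S_s\}\big).$$
We call the second component its *trace*. Let $\mathcal B$ be the set of words $w=(w_1,\dots,w_k)$ of distinct labels for which there are no $s_1\le\dots\le s_k$ with each $s_j$ in the trace of $w_j$. This finite set depends only on $k$ and $r$.

Let $p_w$ be $n^{-k-1}$ times the number of self-avoiding walks whose successive labels spell $w$. Only $O(n^k)$ walks repeat an index. At most $(k^2/r+o(1))n^{k+1}$ walks repeat a residue $u+v\bmod r$. So Lemmas 2 and 3 give, on every run,
$$\sigma:=\sum_{w\in\mathcal B}p_w\ge\gamma^{k+1}-k^2/r-o(1). \tag{5}$$
We take $r$ large enough that $k^2/r<\gamma^{k+1}$.

Our hard inputs have the form
$$P=(1+\rho^2)I-\rho W. \tag{6}$$
For a label $a$, let $W_a$ agree with $W$ on the positions labelled $a$ and vanish elsewhere. Put $W_w=W_{w_k}\cdots W_{w_1}$.

**Lemma 5.** *Let $W$ and $q$ be independent, each a constant multiple of a normal matrix or vector. Let $x$ be the output of the method on (6), and put $\bar x=x/\max\{1,\|x\|\}$.*

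*(a) There is a constant $C$ such that, with probability tending to one, $\|W_a\|\le C$ for every label $a$ under every possible schedule.*

*(b) For every $w\in\mathcal B$, we have $\bar x^\top W_wq\to0$ in probability.*

*Proof.* Part (a) follows from Fact 1 and a union bound over the schedules and labels.

Suppose that (b) fails. Then, for some $\delta>0$ and along a subsequence, the event
$$\max_a\|W_a\|\le C,\qquad|\bar x^\top W_wq|\ge\delta$$
has probability bounded away from zero. For some fixed pattern, the event occurs together with that pattern with probability $e^{-o(n)}$.

Take $\ell=\lfloor n^{1/k}\rfloor$ independent copies of $q$. By Jensen's inequality, this happens for all of them with probability $e^{-o(n\ell)}$. The advice is common to the copies, and fixing its most likely value costs a factor $2^{-M}=e^{-o(n\ell)}$.

The schedule is now fixed. For this schedule put $G_j=W_{w_j}$, and let $\xi$ consist of the remaining entries of $W$. Under the original law of $W$, these variables are independent because the labels are distinct.

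Let $s_0=1$. Let $s_j$ be the least element of the trace of $w_j$ that is at least $s_{j-1}$, or $\infty$ if there is none. Since $w\in\mathcal B$, we have $s_k=\infty$. So the ranges $s_{j-1}\le s<s_j$, some possibly empty, partition the segments. The $j$-th range contains no entry of $G_j$.

Let player $j$ simulate the $j$-th range using the fixed advice, and pass on the state and the volume loaded so far. A player whose simulation leaves the fixed pattern acts arbitrarily. Player $k$ outputs $\bar x$. After rescaling by constants, this is a relay that succeeds on all $\ell$ copies with probability $e^{-o(n\ell)}$. That contradicts Lemma 4. ∎

We use Lemma 5 through one observation. Let $y$ be a sum of vectors $W_wq$ over some of the words in $\mathcal B$, and let $z$ be a target vector. Suppose that $\|z\|$ and $1/\|y\|$ are bounded in probability. Then, with $o(1)$ tending to zero in probability,
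$$\|x-z\|\ge\frac{|z^\top y|}{\|y\|}-o(1). \tag{7}$$
Indeed, if $\|x\|>2\|z\|$, the left side exceeds $\|z\|$. Otherwise $x^\top y=o(1)$ by Lemma 5, and (7) follows from Cauchy–Schwarz.

## 6. Optimality of the TZ Method

### 6.1. Fixed Order Methods

When the schedule is known in advance, the whole matrix can be placed along a single blocked word.

**Theorem 2.** *Fix $t>0$ and $\kappa>1$. Let $k=\lfloor3t/2\rfloor+1$, or $k=2\lfloor t/2\rfloor+1$ for a row method. For every fixed order method with $t$ passes and $M=o(n^{1+1/k})$, there is a random UQP such that, with probability tending to one, the spectrum of $P$ lies in $[(1-\rho)^2,(1+\rho)^2]$ and*
$$\mathcal E\ge(1-\rho^2)^{3/2}\rho^k .$$

*Proof.* Choose $\gamma$ small enough for (2) or (4) to hold. By (5), some $w\in\mathcal B$ has $p_w\ge2kc$, where $c>0$ does not depend on $n$.

*The layers.* Let $A_k=[n]$. For $j=k,\dots,1$, let $A_{j-1}$ be the set of indices joined to at least $cn$ members of $A_j$ by positions labelled $w_j$.

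A walk that spells $w$ and starts outside $A_0$ has some $j$ with $v_{j-1}\notin A_{j-1}$ and $v_j\in A_j$. There are at most $kcn^{k+1}$ such walks. Therefore $|A_0|\ge cn$.

Fix a small $\theta>0$. Independently put each index into at most one of the classes $0,\dots,k$, using class $j$ with probability $\theta^{k+1-j}$. Let $B_j$ be the part of $A_j$ in class $j$. By Chernoff's bound, we can fix an outcome in which:

- $|B_0|=\Omega(n)$, and $|B_j|\le2\theta^{k+1-j}n$ for all $j$;
- each $u\in B_{j-1}$ is joined by label $w_j$ to $d_u\ge D_j:=\frac c2\theta^{k+1-j}n$ members of $B_j$.

*The input.* Let $H_j$ be the $B_j\times B_{j-1}$ matrix with independent $N(0,1/d_u)$ entries at those positions in column $u$, and zeros elsewhere. Put $W=\sum_j(H_j+H_j^\top)$ in (6). Let $q$ have independent $N(0,1/n)$ entries on $B_0$ and vanish elsewhere. Then
$$y:=W_wq=H_k\cdots H_1q .$$

For a unit vector $b$, the quantity $\|H_jb\|^2$ is a sum of squares of independent Gaussians. Their variances add up to $1$, and each is at most $1/D_j$. Also $|B_{j-1}|\le(4\theta/c)D_j$. Bernstein's inequality and a $1/4$-net therefore give
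$$\|H_j^\top H_j-I\|=O(\sqrt{\theta/c})$$
with probability tending to one. So each $H_j$ is within $O(\sqrt{\theta/c})$ of an isometry.

*The solution.* Suppose first that the $H_j$ are exact isometries. Carry an orthonormal basis forward from $B_0$, completing it in each layer. In this basis, $W$ is the adjacency matrix of disjoint paths with at most $k+1$ vertices each. Hence
$$\|W\|\le2\cos\frac{\pi}{k+2}<2 .$$

The orthogonal vectors $H_j\cdots H_1q$, for $0\le j\le k$, form one such path. Solving the tridiagonal system shows that the coefficients of $x_{\rm opt}$ along them are
$$\frac{\rho^j-\rho^{2k+2-j}}{1-\rho^{2k+4}} .$$
Consequently,
$$\frac{x_{\rm opt}^\top y}{\|x_{\rm opt}\|\,\|y\|}>\frac{\rho^k(1-\rho^2)}{(\sum_{j\ge0}\rho^{2j})^{1/2}}=(1-\rho^2)^{3/2}\rho^k .$$

Both strict inequalities have margins that depend only on $k$ and $\rho$. They therefore persist for the actual $H_j$ when $\theta$ is small. Now apply (7) with $z=x_{\rm opt}$. ∎

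Theorems 1 and 2 give the following.

**Corollary 2.** *For every $\kappa>1$, the least number of passes with which a fixed order method of memory $n^{1+o(1)}$ guarantees error $\epsilon$ for all large $n$ is*
$$\frac23\cdot\frac{\log(1/\epsilon)}{\log(1/\rho)}+O_\kappa(1).$$
*For fixed order row methods, the factor $2/3$ becomes $1$.*

### 6.2. Adaptive Methods

An adaptive method could detect the layers above and change its order. We therefore use an input that favors no position. Let $W$ have zero diagonal and independent $N(0,1/n)$ entries at all positions, and let $q\sim N(0,I/n)$ be independent of it. Then $\|W\|\to2$ in probability, so the condition number of (6) tends to $\kappa$.

Define polynomials by $U_0=1$, $U_1(\lambda)=\lambda$ and $U_{j+1}=\lambda U_j-U_{j-1}$. They are orthonormal for the semicircle law. Uniformly on a neighborhood of $[-2,2]$,
$$(1+\rho^2-\rho\lambda)^{-1}=\sum_{j\ge0}\rho^jU_j(\lambda). \tag{8}$$

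**Lemma 6.** *Let $y=\sum_{w\in\mathcal B}W_wq$, using the labels of the actual run. For each fixed $j$, in probability,*
$$\|y\|^2-\sigma\to0,\qquad y^\top U_j(W)q-\sigma\mathbf 1_{\{j=k\}}\to0 .$$

*Proof.* We first compute expectations for a fixed schedule, and then make the result uniform.

*Expectations.* Write $\langle A,B\rangle=n^{-1}\mathbb E\operatorname{Tr}A^\top B$, with associated norm $|\cdot|$. Let entry $(v,u)$ of $Z_j$ be the sum, over self-avoiding walks of length $j$ from $u$ to $v$, of the product of the entries of $W$ along the walk. Define $Z_w$ in the same way, using only the walks that spell $w$.

Distinct self-avoiding walks from $u$ have distinct sets of positions, so their products are orthogonal. Hence
$$\langle Z_w,Z_{w'}\rangle=p_w\mathbf 1_{\{w=w'\}},\qquad\langle Z_j,Z_w\rangle=p_w\mathbf 1_{\{j=k\}},\qquad|Z_j|\to1 .$$

The matrix $W_w-Z_w$ is a sum over $O(n^k)$ walks that repeat an index. Since the labels are distinct, each such walk uses $k$ distinct positions, and it is determined by those positions and its starting index. Orthogonality gives $|W_w-Z_w|^2=O(1/n)$.

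Consider a walk of length at most $j$ from $u$. Its product is orthogonal to that of a self-avoiding walk of length $j$ from $u$, unless the two walks coincide. As $U_j$ is monic of degree $j$, this gives $\langle U_j(W),Z_j\rangle=|Z_j|^2$. Wigner's theorem gives $|U_j(W)|\to1$. Thus $|U_j(W)-Z_j|\to0$.

So, uniformly over schedules,
$$\langle W_w,W_{w'}\rangle=p_w\mathbf 1_{\{w=w'\}}+o(1),\qquad\langle U_j(W),W_w\rangle=p_w\mathbf 1_{\{j=k\}}+o(1). \tag{9}$$

*Concentration in $W$.* Let $F$ be a fixed polynomial in the matrices $W_a$, and note that $W=\sum_aW_a$. On the set where all $\|W_a\|\le C$, the function $n^{-1}\operatorname{Tr}F$ is bounded and $O(n^{-1/2})$-Lipschitz for $\|\cdot\|_F$. It is therefore $O(1/n)$-Lipschitz in the underlying standard Gaussians.

Extend it to a bounded function with the same Lipschitz constant. By the tail bound in Fact 1, this changes its mean by $o(1)$, uniformly over schedules. A fixed deviation of the extension from its mean has probability $e^{-\Omega(n^2)}$.

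A union bound over the $2^{rn}$ schedules, together with Lemma 5(a), shows that (9) also holds without the expectations. It does so in probability, for all schedules at once.

*Concentration in $q$.* Given $W$, only $e^{o(n)}$ schedules can occur. On the event of Lemma 5(a), each has $\|F\|=O(1)$. A fixed deviation of $q^\top Fq$ from $n^{-1}\operatorname{Tr}F$ then has probability $e^{-\Omega(n)}$. A second union bound covers the schedule of the actual run. Summing (9) over $\mathcal B$ finishes the proof. ∎

**Theorem 3.** *Let $(k,\gamma)$ satisfy (2), or (4) for a row method. On the input above, let $x$ be the output of any adaptive method with $t$ passes and $M=o(n^{1+1/k})$. Then, for both $z=P^{-1}q$ and $z=P^kq$,*
$$\|x-z\|^2\ge\gamma^{k+1}\rho^{2k}-o(1)$$
*in probability. In particular,*
$$\mathcal E\ge\sqrt{\gamma(1-\rho^2)}\,\big(\sqrt\gamma\,\rho\big)^k-o(1).$$

*Proof.* By (8), the coefficient of $U_k(W)$ in $P^{-1}$ is $\rho^k$. Its coefficient in $P^k$ is $(-\rho)^k$. Lemma 6 and the uniform convergence in (8) give
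$$|z^\top y|=\rho^k\sigma+o(1),\qquad\|y\|^2=\sigma+o(1).$$

By (7), $\|x-z\|^2\ge\rho^{2k}\sigma-o(1)$. Now use (5), in which $r$ may be taken arbitrarily large. For the last statement, (8) and the semicircle law give $\|x_{\rm opt}\|^2\to(1-\rho^2)^{-1}$. ∎

Taking $\gamma$ small in terms of $t$ gives the last column of Table 1. To keep the condition number below $\kappa$, apply the theorem with a slightly smaller $\rho$.

**Corollary 3.** *Consider adaptive methods of memory $n^{1+o(1)}$, for all large $n$.*

*(a) For every $\kappa>1$, computing $P^kq$ to a sufficiently small constant accuracy needs at least $2k/3$ passes. TZ does it in $\lceil2k/3\rceil$.*

*(b) The least number of passes that guarantees error $\epsilon$ is*
$$\Big(\frac23+o(1)\Big)\frac{\log(1/\epsilon)}{\log(1/\rho)}+O(1)$$
*as $\kappa\to1$, uniformly in $\epsilon$. For row methods, the factor $2/3$ becomes $1$.*

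*Proof.* For (a), if $t<2k/3$, then (2) holds for some $\gamma>0$, and Theorem 3 applies. For (b), take $\gamma=1/\log(1/\rho)$ and the least $k$ satisfying (2) or (4). Then $\gamma\to0$ and $\log(1/\gamma)=o(\log(1/\rho))$, so Theorem 3 gives the lower bounds. The upper bounds are those of Section 3. ∎

For GBCD this has the following meaning. With $m$ equal blocks of growing size $n^{o(1)}$, running $pm$ iterations costs $2p$ passes. On nearly diagonal matrices, its worst-case error is then at least of order $\rho^{2p+1}$. No choice of partition or block selection strategy improves this order. TZ reads the same amount of data and attains $2\rho^{3p+1}$.

## 7. Conclusion

We asked how a dense symmetric matrix should be cut when it has to be read repeatedly from secondary storage. Strips of the lower triangle, read in a zigzag, remove one third of the data traffic of Chebyshev iteration or the conjugate gradient. For computing successive products within our model, no layout removes more, and blocks of rows remove none. The same holds for solving UQPs at every condition number when the order is fixed, and as $\kappa\to1$ when it is adaptive.

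Three matters remain open.

1. Theorem 3 does not determine the best rate of adaptive solvers when $\kappa$ is large.
2. Theorems 2 and 3 require $M=o(n^{1+1/k})$. For larger subquadratic memory, we have proved optimality only among reorderings (Corollary 1).
3. The condition $m=o(n)$ excludes adaptive methods that load single rows.
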